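# Semi-Local Convergence of the Newton–Hermitian and Skew-Hermitian Splitting Method without Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Semi-local convergence theorems for the Newton–HSS method assume that the Jacobian is positive definite and Lipschitz continuous. We show that for complex differentiable systems the Lipschitz constant can be removed from the criterion. Let the Jacobian be positive definite on a ball of radius $R$ about $x_0$ in $\mathbb C^n$, and let $\|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$. If $\gamma\delta<(2\ln2-1)R$, the method converges for every shift, provided the inner residuals satisfy an explicit summability bound. The constant $2\ln 2-1$ is sharp in every dimension. If the shift is at least a fixed multiple of both $1/\gamma$ and the norm of the Hermitian part of $F'(x_0)$, then $\gamma\delta\le cR$ gives convergence for arbitrary forcing terms, with $c>0$ depending only on that multiple. An example shows that this second result is false for general inexact Newton methods.

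**Keywords:** Newton–HSS method; semi-local convergence; positive definite Jacobian; holomorphic mappings

## 1. Introduction

We consider the system
$$F(x)=0,\tag{1}$$
where $F$ maps an open subset of $\mathbb C^n$ into $\mathbb C^n$ and is complex differentiable, that is, holomorphic. Norms are Euclidean, $U(x_0,R)$ is an open ball, and $\operatorname{Re}A=(A+A^*)/2$. We write $J(x)=F'(x)$, $H(x)=\operatorname{Re}J(x)$ and $S(x)=J(x)-H(x)$, and abbreviate $\alpha I$ to $\alpha$. Bai and Guo [2] proposed solving the Newton equations for (1) by the HSS iteration of [1].

**Algorithm NHSS [2]**

- *Step 1:* Fix $x_0$ and a shift $\alpha>0$. Set $k=0$.
- *Step 2:* Starting from $d_{k,0}=0$, solve for $l=0,1,\dots$
$$\begin{aligned}(\alpha+H(x_k))d_{k,l+1/2}&=(\alpha-S(x_k))d_{k,l}-F(x_k),\\ (\alpha+S(x_k))d_{k,l+1}&=(\alpha-H(x_k))d_{k,l+1/2}-F(x_k).\end{aligned}\tag{2}$$
Stop at the first $\ell_k\ge1$ for which $d_k=d_{k,\ell_k}$ satisfies
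$$\|r_k\|\le\eta_k\|F(x_k)\|,\qquad r_k:=F(x_k)+J(x_k)d_k,\tag{3}$$
where $\eta_k\in(0,1)$ is the forcing term.
- *Step 3:* Set $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

The inner loop terminates whenever $H(x_k)$ is positive definite [1].

Guo and Duff [3] gave a criterion of the form $\gamma^2L\delta\le g(\eta)$, where $L$ is a Lipschitz constant for $J$. Argyros, George, Godavarma and Magreñán [4] corrected the bound function (see also [5]). They then enlarged the convergence domain by using a center-Lipschitz constant $L_0$ and Lipschitz constants on smaller sets. The general theorems for inexact Newton methods [6–8] and the theory of Smale and Wang [9,10] also require bounds on the variation of $J$.

The hypotheses of [4] include that $J$ is positive definite on a neighborhood of $x_0$ in $\mathbb C^n$, but the size of this neighborhood is never used to control the nonlinearity. We ask whether it can replace the Lipschitz constants altogether. Let $J$ be positive definite on $U(x_0,R)$, with $\|H(x_0)\|\le\beta$, $\|J(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$. We prove the following.

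(i) NHSS converges for every shift if $\gamma(\delta+2\sum_k\|r_k\|)<(2\ln2-1)R$. The constant is sharp (Theorem 1 and Example 1).

(ii) If $\eta_k\le\eta<1$, every method satisfying (3) converges under an explicit bound on $\gamma\delta/R$. For fixed $\eta$ this bound has order $(\beta\gamma)^{-1/2}$ as $\beta\gamma\to\infty$, and that order is optimal (Theorem 2 and Example 3).

(iii) NHSS does better than (3) alone allows. If $\max\{\beta,1/\gamma\}\le\mu\alpha$, then $\gamma\delta\le c(\mu)R$ gives convergence for any numbers of inner steps (Theorem 3).

The quantity $\gamma^2L_0\delta$ can be arbitrarily large under (i) and (iii).

The constant $2\ln2-1$ is classical. MacGregor [11] showed that a function with $f(0)=0$, $f'(0)=1$ and $\operatorname{Re}f'>0$ on the unit disc covers the disc of that radius. Related inverse function theorems for holomorphic maps appear in [12]. Those results concern the existence of a solution, whereas ours concern the iteration. Measuring Newton steps in a local energy norm is an idea from self-concordant analysis [13,14], and the symmetric part of the Jacobian serves this purpose for monotone equations in [15].

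Section 2 proves (i) and (ii) with a majorizing sequence. Section 3 proves (iii) using the structure of the inner iteration. Section 4 contains examples, and Section 5 concludes.

## 2. Semi-Local Convergence Analysis

We use the following conditions $(\mathcal B)$.

$(\mathcal B_1)$ $F:U(x_0,R)\to\mathbb C^n$ is holomorphic and $H(x)\succ0$ for all $x\in U(x_0,R)$.

$(\mathcal B_2)$ $\|H(x_0)\|\le\beta$, $\ \|J(x_0)^{-1}\|\le\gamma$, $\ \|F(x_0)\|\le\delta$.

Put $b=\gamma\delta/R$ and $\kappa=\beta\gamma$. By $(\mathcal B_1)$, each $J(x)$ is invertible. Also $\operatorname{Re}\langle F(y)-F(x),y-x\rangle>0$ for $x\ne y$, so $F$ has at most one zero in the ball.

Replacing $F$ by $\gamma F(x_0+R\,\cdot)/R$ and $\alpha$ by $\gamma\alpha$ only rescales the iterates. In all lemmas and proofs we therefore take
$$x_0=0,\qquad R=\gamma=1,\qquad \delta=b,\qquad\beta=\kappa.$$
For $0\le t<1$ define
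$$\omega(t)=\frac{1-t}{1+t},\qquad \Phi(t)=\int_0^t\omega=2\ln(1+t)-t,\qquad \Psi(t)=\int_0^t\Big(\frac1\omega-1\Big)=-2t-2\ln(1-t).$$
Set $E(x,y)=F(y)-F(x)-J(x)(y-x)$.

The first lemma is a form of the classical Harnack and Schwarz–Pick inequalities.

**Lemma 1.** *Let $P$ be a holomorphic matrix function on $U(0,1)$ with $\operatorname{Re}P\succ0$. If $\|x\|\le s$ and $\|y-x\|\le t-s$, where $s\le t<1$, then*
$$\frac{\omega(t)}{\omega(s)}\operatorname{Re}P(x)\preceq\operatorname{Re}P(y)\preceq\frac{\omega(s)}{\omega(t)}\operatorname{Re}P(x),\tag{4}$$
$$\big\|(\operatorname{Re}P(y))^{-1/2}(P(y)-P(x))(\operatorname{Re}P(x))^{-1/2}\big\|\le\frac{\omega(s)-\omega(t)}{\sqrt{\omega(s)\omega(t)}}.\tag{5}$$

**Proof.** The complex line through $x$ and $y$ meets $U(0,1)$ in a disc of some radius $\varrho\le1$. The Poincaré length element of this disc at $z$ is $\varrho\|dz\|/(1-\|z\|^2)$. Integrating along the segment shows that the distance $\sigma$ from $x$ to $y$ satisfies
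$$\sigma\le\int_s^t\frac{d\tau}{1-\tau^2}=\frac12\ln\frac{\omega(s)}{\omega(t)}.$$
Parametrize the disc conformally by the unit disc so that $P$ becomes a function $p$ with $p(0)=P(x)$ and $p(\zeta_0)=P(y)$, where $|\zeta_0|=\tanh\sigma$. Harnack's inequality for the functions $\langle\operatorname{Re}p\,u,u\rangle$ gives (4).

Put $Q=\operatorname{Re}p(0)$ and $X=Q^{-1/2}(p-p(0))Q^{-1/2}$. Then
$$(X+2)(X+2)^*=XX^*+4Q^{-1/2}(\operatorname{Re}p)Q^{-1/2}.$$
Hence $(X+2)^{-1}X$ is a holomorphic contraction vanishing at $0$. By Schwarz's lemma, $XX^*\preceq|\zeta_0|^2(X+2)(X+2)^*$ at $\zeta_0$. This is the same as
$$XX^*\preceq4\sinh^2\!\sigma\;Q^{-1/2}(\operatorname{Re}p)Q^{-1/2}.$$
The left side of (5) is therefore at most $2\sinh\sigma$, which is at most the right side. □

**Lemma 2.** *Under $(\mathcal B)$, if $\|x\|\le t<1$, the matrices $J$ and $H$ at $x$ satisfy*
$$\|J^{-1}\|\le\frac1{\omega(t)},\qquad\|J^{-1}H^{1/2}\|=\|H^{1/2}J^{-1}\|\le\frac1{\sqrt{\omega(t)}},\qquad\|H^{1/2}J^{-1}H^{1/2}\|\le1.$$

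**Proof.** The function $P=J^{-1}$ is holomorphic and $\operatorname{Re}P=J^{-1}HJ^{-*}=J^{-*}HJ^{-1}\succ0$. Since $\|P(0)\|\le1$, (4) gives $\|\operatorname{Re}P(x)\|\le1/\omega(t)$. This is the second estimate. By (5) we then have $\|P(x)-P(0)\|\le1/\omega(t)-1$, which gives the first. The last matrix is the inverse of the identity plus a skew-Hermitian matrix, so its norm is at most one. □

**Lemma 3.** *Under $(\mathcal B)$, let $s\le t<1$, $\|x\|\le s$, $\|d\|\le t-s$ and $\|H(x)^{1/2}d\|\le\sqrt{\omega(s)}\,(t-s)$. Then*
$$\sqrt{\omega(t)}\,\|H(x+d)^{-1/2}E(x,x+d)\|\le\int_s^t(\omega(s)-\omega(\tau))\,d\tau,\tag{6}$$
$$\|E(x,x+d)\|\le\sqrt\kappa\,(\Psi(t)-\Psi(s)).\tag{7}$$

**Proof.** We may assume $s<t$. Put $e=d/(t-s)$ and $x_\tau=x+(\tau-s)e$, so that
$$E(x,x+d)=\int_s^t(J(x_\tau)-J(x))e\,d\tau.$$
By (5),
$$\|H(x_\tau)^{-1/2}(J(x_\tau)-J(x))e\|\le\frac{\omega(s)-\omega(\tau)}{\sqrt{\omega(\tau)}}.$$
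By (4), $\|H(x+d)^{-1/2}H(x_\tau)^{1/2}\|\le\sqrt{\omega(\tau)/\omega(t)}$, which yields (6). Also $\|H(x_\tau)^{1/2}\|\le\sqrt{\kappa/\omega(\tau)}$. Together with $\omega(s)\le1$, this yields (7). □

Now consider any iteration $x_{k+1}=x_k+d_k$, with $r_k$ defined as in (3). Given numbers $\rho_k\ge\|r_k\|$, set $\rho_{-1}=b$ and define
$$\sigma_k=\sum_{j=0}^k(\rho_{j-1}+\rho_j),\qquad t_0=0,\qquad t_{k+1}=t_k+\frac{\sigma_k-\Phi(t_k)}{\omega(t_k)}.\tag{8}$$

**Lemma 4.** *Assume $(\mathcal B)$ and $\sigma_m\le\Phi(\bar t)$ for some $\bar t<1$. Then, for $0\le k\le m$,*
$$\|d_k\|\le t_{k+1}-t_k,\qquad \|x_{k+1}\|\le t_{k+1}\le\bar t,\qquad\|E(x_k,x_{k+1})\|\le\sqrt\kappa\,(\Psi(t_{k+1})-\Psi(t_k)).$$
*If $\sigma_m\le\Phi(\bar t)$ for every $m$, then $\{x_k\}$ converges to a zero of $F$.*

**Proof.** Write $\omega_k=\omega(t_k)$ and $E_k=E(x_k,x_{k+1})$. Put $r_{-1}=F(0)$, $E_{-1}=0$ and $\sigma_{-1}=0$. Then $F(x_k)=r_{k-1}+E_{k-1}$ for all $k\ge0$. We prove by induction that
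$$\|x_k\|\le t_k\le\bar t,\qquad\sqrt{\omega_k}\,\|H(x_k)^{-1/2}E_{k-1}\|\le\sigma_{k-1}-\Phi(t_k).\tag{9}$$
This is clear for $k=0$. Suppose it holds for some $k\le m$. Applying Lemma 2 to $J(x_k)d_k=r_k-r_{k-1}-E_{k-1}$ gives
$$\max\{\|d_k\|,\ \omega_k^{-1/2}\|H(x_k)^{1/2}d_k\|\}\le\frac{\rho_k+\rho_{k-1}+\sigma_{k-1}-\Phi(t_k)}{\omega_k}=t_{k+1}-t_k.$$
Since $\Phi$ is concave, $\sigma_k\le\Phi(\bar t)\le\Phi(t_k)+\omega_k(\bar t-t_k)$. Hence $t_{k+1}\le\bar t$, and Lemma 3 applies. By (8),
$$\int_{t_k}^{t_{k+1}}(\omega_k-\omega(\tau))\,d\tau=\sigma_k-\Phi(t_{k+1}).$$
Thus (6) gives (9) for $k+1$, and (7) gives the bound on $E_k$.

If the hypothesis holds for all $m$, then $\sum\|d_k\|\le\bar t$ and $\rho_k\to0$. So $x_k$ converges to a point of the ball, and $F(x_k)=r_k-J(x_k)d_k\to0$. □

**Theorem 1.** *Assume $(\mathcal B)$. Let $\epsilon_k\ge0$ satisfy*
$$\gamma\Big(\delta+2\sum_{k\ge0}\epsilon_k\Big)<(2\ln2-1)R.\tag{10}$$
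*Then every iteration $x_{k+1}=x_k+d_k$ with $\|r_k\|\le\epsilon_k$ remains in $U(x_0,R)$ and converges to the unique zero $x_*$ of $F$ in that ball. Moreover,*
$$\|x_*-x_k\|\le R(t^*-t_k),$$
*where $t_k$ is given by (8) with $\rho_k=\gamma\epsilon_k/R$, and $t^*<1$ solves $\Phi(t^*)=\gamma(\delta+2\sum\epsilon_k)/R$.*

**Proof.** The function $\Phi$ increases from $0$ to $2\ln2-1$ on $[0,1)$. So $t^*$ exists and $\sigma_m\le\Phi(t^*)$ for every $m$. Apply Lemma 4 with $\bar t=t^*$. □

**Remark 1.** Whenever $\gamma\delta<(2\ln2-1)R$, we can choose positive $\epsilon_k$ satisfying (10). Theorem 1 then applies to NHSS with any shift and $\eta_k=\min\{1/2,\ \epsilon_k/\|F(x_k)\|\}$. The choice $\epsilon_k=0$ gives Newton's method. The constant $\beta$ plays no role.

For a fixed tolerance $\eta\in(0,1)$, define
$$\lambda=\frac{2\eta\sqrt\kappa}{1-\eta},\qquad\bar t=\frac1{1+\lambda+\sqrt{\lambda^2+4\lambda}},\qquad g(\eta,\kappa)=\frac{1-\eta}{1+\eta}\big(\Phi(\bar t)-\lambda\Psi(\bar t)\big).$$
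The point $\bar t$ maximizes $\Phi-\lambda\Psi$ on $[0,1)$, so $g>0$.

**Theorem 2.** *Assume $(\mathcal B)$ and $\gamma\delta\le g(\eta,\beta\gamma)R$. Then every iteration satisfying (3) with $\eta_k\le\eta$, including NHSS with any shift, remains in $\bar U(x_0,\bar tR)$ and converges to the zero of $F$.*

**Proof.** Take $\rho_k=\|r_k\|$, and suppose that $\sigma_{m-1}\le\Phi(\bar t)$. This is true for $m=0$. For $k\le m$ we have $\rho_k\le\eta(\rho_{k-1}+\|E_{k-1}\|)$. Summing and using Lemma 4 gives
$$(1-\eta)\sum_{k=0}^m\rho_k\le\eta\big(b+\sqrt\kappa\,\Psi(\bar t)\big).$$
Consequently
$$\sigma_m\le b+2\sum_{k=0}^m\rho_k\le\frac{1+\eta}{1-\eta}\,b+\lambda\Psi(\bar t)\le\Phi(\bar t).$$
Induction and Lemma 4 complete the proof. □

**Remark 2.** For fixed $\kappa$, we have $g(\eta,\kappa)\to2\ln2-1$ as $\eta\to0$. For fixed $\eta$, the expansions $\Phi(t)=t+O(t^2)$ and $\Psi(t)=t^2+O(t^3)$ give
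$$g(\eta,\kappa)\sim\frac{(1-\eta)^2}{8\eta(1+\eta)\sqrt\kappa}\qquad(\kappa\to\infty).$$

## 3. Semi-Local Convergence Analysis II

We now remove both the restriction on the forcing terms and the dependence on $\kappa$. Throughout this section we assume $(\mathcal B)$ and
$$\max\{\beta,1/\gamma\}\le\mu\alpha\qquad\text{for some }\mu\ge1.\tag{11}$$
The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $\mu$. In normalized form, (11) gives $\mu\alpha\ge1$, so we can fix a power of two $K\ge1$ with $\mu\alpha\le K<2\mu\alpha$. Put
$$B(x)=\frac1{2\alpha}(\alpha+H(x))(\alpha+S(x)).$$
The letters $J,H,S,B$ without an argument denote values at $0$.

The idea is to view all inner iterates as one trajectory of a fixed dissipative linear system. We then control the variation of that trajectory along every partition at once.

Fix integers $\ell_k\ge1$. Put $j_0=0$ and $j_{k+1}=j_k+\ell_k$, and call $I_k=\{j_k,\dots,j_{k+1}-1\}$ a *block*. The negative integers form one further block. For a sequence $z$ with $z_j=0$ for $j\le0$, let $\hat z_j=z_{j_k}$ when $j\in I_k$, and $\hat z_j=0$ when $j<0$.

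Eliminating the half step from (2) shows that the inner iterates $z_{j_k+l}=x_k+d_{k,l}$ are characterized by
$$B(\hat z_j)(z_{j+1}-z_j)=-F(\hat z_j)-J(\hat z_j)(z_j-\hat z_j),\qquad j\ge0.\tag{12}$$
Let $\chi_j=1$ for $j\ge0$ and $\chi_j=0$ otherwise. Then (12) is equivalent to
$$B(z_{j+1}-z_j)+Jz_j=H^{1/2}v_j-\chi_jF(0),\qquad j\in\mathbb Z,\tag{13}$$
where $v=v[z]$ is given by
$$H^{1/2}v_j=E(\hat z_j,z_j)-E(0,z_j)-(B(\hat z_j)-B)(z_{j+1}-z_j).\tag{14}$$

We need some norms on sequences $u=(u_j)_{j\in\mathbb Z}$ that vanish for $j<0$. The $\ell^2$ and $\ell^\infty$ norms are $\|u\|_2$ and $\|u\|_\infty$. Define
$$(\nabla_mu)_j=u_j-u_{j-m},\qquad(A_mu)_j=\frac1m\sum_{i=0}^{m-1}u_{j-i},$$
so that $\nabla_1A_m=m^{-1}\nabla_m$.

A *chain* $\mathcal P$ is a finite family of integer pairs with $p_1<q_1\le p_2<q_2\le\cdots$. It is *long* if $q_a-p_a\ge K$ for all $a$. We write $\mathcal P-i$ for its translate. Set
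$$[u]_{\mathcal P,r}=\Big(\sum_a\|u_{q_a}-u_{p_a}\|^r\Big)^{1/r},\qquad\mathsf s(u)=\max_{1\le m\le K}\frac{\|\nabla_mu\|_2}{\sqrt m},$$
$$\mathsf l(u)=\sup_{\mathcal P\text{ long}}\Big(\frac1K\sum_{i=0}^{K-1}[u]_{\mathcal P-i,2}^2\Big)^{1/2},\qquad\|u\|_*=\mathsf s(u)+\mathsf l(u).$$

For a long chain the indices $q_a-i$, with $0\le i<K$, are distinct, and so are the indices $p_a-i$. Hence
$$\mathsf l(u)\le2K^{-1/2}\|u\|_2,\qquad\|u\|_*\le4\|u\|_2.\tag{15}$$
Splitting the indices into residue classes modulo $m$ shows that $\mathsf s$, like $\mathsf l$, is a supremum of quadratic means of chain sums. Minkowski's inequality therefore gives
$$[u]_{\mathcal P,2}\le c_1[w]_{\mathcal P,2}+c_2\ \text{ for all }\mathcal P\quad\Longrightarrow\quad\|u\|_*\le c_1\|w\|_*+2c_2.\tag{16}$$

Finally, define
$$N(z)=\|z\|_\infty+\max_{1\le m\le K}\sqrt{K/m}\,\|\nabla_mz\|_\infty+\|H^{1/2}z\|_*+\alpha^{-1}\|H^{1/2}(\alpha+S)\nabla_1z\|_2.$$

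The next lemma uses the standard dyadic decomposition into moving averages.

**Lemma 5.** *For every chain $\mathcal P$, we have $[H^{1/4}z]_{\mathcal P,4}\lesssim N(z)$.*

**Proof.** Assume $N(z)=1$. We use two elementary inequalities. The first follows from $\|H^{1/4}y\|^2\le\|y\|\,\|H^{1/2}y\|$:
$$[H^{1/4}u]_{\mathcal P,4}^2\le2\|u\|_\infty[H^{1/2}u]_{\mathcal P,2}.\tag{17}$$
The second is
$$[u]_{\mathcal P,2}\lesssim m^{-1/2}\|u\|_2+m^{1/2}\|\nabla_1u\|_2\qquad(m\ge1).\tag{18}$$
To prove (18), note that the pairs with $q_a-p_a\le m$ contribute at most $m\|\nabla_1u\|_2^2$ to the squared sum, by Cauchy–Schwarz. For the other pairs, the left endpoints are at least $m$ apart, and so are the right endpoints. At each of these endpoints use
$$\|u_j\|^2\le2\sum_{i=0}^{m-1}\big(m^{-1}\|u_{j-i}\|^2+m\|(\nabla_1u)_{j-i}\|^2\big).$$

Now write $z=A_Kz+\sum_mw^m$, where $m$ runs over the powers of two with $1\le m<K$, and
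$$w^m=A_mz-A_{2m}z=\tfrac12A_m\nabla_mz.$$
The definition of $N$ gives
$$\|w^m\|_\infty\le\sqrt{m/K},\qquad\|H^{1/2}w^m\|_2\le\sqrt m,\qquad\|\nabla_1H^{1/2}w^m\|_2\le1/\sqrt m.$$
By (17) and (18), $[H^{1/4}w^m]_{\mathcal P,4}\lesssim(m/K)^{1/4}$. The sum of these bounds is at most an absolute constant.

It remains to treat $A_Kz$, which satisfies $\|A_Kz\|_\infty\le1$. The pairs shorter than $K$ contribute at most $K\|\nabla_1A_KH^{1/2}z\|_2^2\le1$ to $[H^{1/2}A_Kz]_{\mathcal P,2}^2$. By convexity, the other pairs contribute at most $\mathsf l(H^{1/2}z)^2\le1$. Apply (17) once more. □

**Lemma 6.** *If $N(z)\le1/2$, then $v=v[z]$ satisfies $\|v\|_\infty+\|v\|_*\lesssim N(z)^2$.*

**Proof.** Let $\|x\|\le1/2$. By (4), $H(x)\preceq3H$. Letting $y\to x$ in (5) gives
$$\|H(x)^{-1/2}J'(x)[u]H(x)^{-1/2}\|\le\frac{2\|u\|}{1-\|x\|^2}.$$
Therefore
$$\|H^{-1/2}F''(x)[u,w]\|\le8\|u\|\,\|H^{1/2}w\|.\tag{19}$$
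The map $F''(x)$ is complex bilinear and symmetric. For unit vectors $u,w,y$, the entire function
$$\zeta\mapsto\big\langle H^{-1/2}F''(x)[H^{-\zeta/2}u,\,H^{(\zeta-1)/2}w],\,y\big\rangle$$
is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. By (19) and symmetry, its modulus is at most $8$ on both boundary lines. The three lines theorem at $\zeta=1/2$ gives
$$\|H^{-1/2}F''(x)[u,w]\|\le8\|H^{1/4}u\|\,\|H^{1/4}w\|.\tag{20}$$

Write $\nu=N(z)$. For $x,y,y'$ of norm at most $\nu$, integrating (19) and (20) gives
$$\|H^{-1/2}(J(x)-J)H^{-1/2}\|\le8\nu,\tag{21}$$
$$\|H^{-1/2}(E(x,y)-E(x,y'))\|\le16\nu\,\|H^{1/2}(y-y')\|,\tag{22}$$
$$\|H^{-1/2}E(x,y)\|\le4\|H^{1/4}(y-x)\|^2.\tag{23}$$
Split $v=v^1-v^2-v^3$ according to the three terms of (14).

*The term $v^1$.* Put $a_k=\max_{j\in I_k}\|v^1_j\|$. Pair each $j_k$ having $a_k>0$ with an index of $I_k$ at which this maximum is attained. Any finite family of these pairs is a chain. By (23) and Lemma 5, $\sum_ka_k^2\lesssim\nu^4$. In particular $\|v^1\|_\infty\lesssim\nu^2$.

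Take any chain $\mathcal P$. For pairs with both endpoints in one block, use (22). Among the remaining pairs, each block contains at most one left endpoint and one right endpoint. Hence
$$[v^1]_{\mathcal P,2}\le16\nu\,[H^{1/2}z]_{\mathcal P,2}+2\Big(\sum_ka_k^2\Big)^{1/2}.$$
By (16), $\|v^1\|_*\lesssim\nu^2$.

*The term $v^2$.* Inequalities (22) and (16) give $\|v^2\|_*\lesssim\nu^2$. Inequality (23) and Lemma 5, for chains of one pair, give $\|v^2\|_\infty\lesssim\nu^2$.

*The term $v^3$.* We have
$$2\alpha(B(x)-B)=(H(x)-H)(\alpha+S)+(\alpha+H(x))(S(x)-S),$$
and $\|H^{-1/2}(\alpha+H(x))H^{1/2}\|\le(1+3\mu)\alpha$. The bound (21) also holds for the Hermitian and skew-Hermitian parts. Thus
$$\|v^3\|_2\lesssim\nu\big(\alpha^{-1}\|H^{1/2}(\alpha+S)\nabla_1z\|_2+\|H^{1/2}\nabla_1z\|_2\big)\le\nu^2.$$
Now use (15). □

**Lemma 7.** *Let $v$ be any sequence vanishing for $j<0$. The solution of (13) with $z_j=0$ for $j\le0$ satisfies*
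$$N(z)\lesssim\theta:=b+\|v\|_\infty+\|v\|_*.$$

**Proof.** Define
$$W=(\alpha-H)(\alpha+H)^{-1},\quad D=2\sqrt\alpha\,H^{1/2}(\alpha+H)^{-1},\quad V=(\alpha-S)(\alpha+S)^{-1},\quad M=WV.$$
The Hermitian matrices $W$ and $D$ commute, and $W^2+D^2=I$. The matrix $V$ is unitary, and $\|M\|<1$. In the variable $y=\alpha^{-1/2}(\alpha+S)z$, equation (13) becomes
$$y_{j+1}=My_j+Dv_j+\chi_jf,\qquad f=-2\sqrt\alpha\,(\alpha+H)^{-1}F(0),\qquad\|f\|\lesssim b/\sqrt K.$$
We recover the quantities in $N$ from
$$\|z_j\|\le\alpha^{-1/2}\|y_j\|,\qquad \alpha^{-1}H^{1/2}(\alpha+S)z=\frac{\alpha+H}{2\alpha}Dy,\qquad H^{1/2}z=Oy,\tag{24}$$
where $O=\frac{\alpha+H}{4\alpha}D(I+V)$.

*Energy estimate.* Suppose $\xi_{j+1}=M\xi_j+Du_j$ for $j\ge0$, and put $w_j=DV\xi_j-Wu_j$. Direct calculation gives
$$\|\xi_{j+1}\|^2+\|w_j\|^2=\|\xi_j\|^2+\|u_j\|^2,\qquad D\xi_{j+1}=u_j+Ww_j.$$
Summing the first identity yields
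$$\mathcal E(\xi):=\|\xi\|_\infty+\|D\xi\|_2+\|DV\xi\|_2\lesssim\|\xi_0\|+\|u\|_2.\tag{25}$$
Note that $\|O\xi\|_2\lesssim\mathcal E(\xi)$ by (11).

*Increments of length at most $K$.* Write $y=y'+y''$, where $y'$ is driven by $Dv$ and $y''$ by $\chi f$. By (25), $\mathcal E(\nabla_my')\lesssim\sqrt m\,\mathsf s(v)$ for $m\le K$. Since $(\nabla_1y'')_{j+1}=M^jf$ for $j\ge0$, (25) also gives $\mathcal E(\nabla_my'')\lesssim mb/\sqrt K$. Hence
$$\mathcal E(\nabla_my)\lesssim\sqrt m\,\theta\qquad(1\le m\le K).\tag{26}$$
By (24), this bounds the second and fourth terms of $N(z)$, and also $\mathsf s(H^{1/2}z)$.

*The supremum.* Averaging (13) over $K$ consecutive indices gives
$$J(A_Kz)_j=-\frac{\alpha+H}{2K\sqrt\alpha}(\nabla_Ky)_{j+1}+H^{1/2}(A_Kv)_j-(A_K\chi)_jF(0).$$
Lemma 2 and (26) show that $\|A_Kz\|_\infty\lesssim\theta$. Also $\|z-A_Kz\|_\infty\le\max_{m\le K}\|\nabla_mz\|_\infty\lesssim\theta$. So $\|z\|_\infty\lesssim\theta$.

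*Long increments.* Put
$$G=(I-M)^{-1}=\frac1{2\alpha}(\alpha+S)J^{-1}(\alpha+H).$$
Then
$$OG=\frac{H^{1/2}J^{-1}(\alpha+H)}{2\sqrt\alpha},\qquad GD=\frac{(\alpha+S)J^{-1}H^{1/2}}{\sqrt\alpha},\qquad \Gamma:=OGD=H^{1/2}J^{-1}H^{1/2}.$$
Use $(\alpha+S)J^{-1}=I+(\alpha-H)J^{-1}$, Lemma 2 and (11). They give
$$\|G\|\lesssim K,\qquad\|OG\|+\|GD\|\lesssim\sqrt K,\qquad\|\Gamma\|\le1,\qquad\|OGf\|\le b.\tag{27}$$
For $j\ge0$ we have $y''_j=Gf-M^jGf$. So (25) and (27) imply
$$\|Oy''-\chi\,OGf\|_2\lesssim\sqrt K\,b.\tag{28}$$

The map $v\mapsto Oy'$ is a convolution with symbol $\phi(\zeta)=\zeta O(I-\zeta M)^{-1}D$, and $\phi(1)=\Gamma$. By (25) this map is bounded on $\ell^2$, so $\|\phi(\zeta)\|\lesssim1$ for $|\zeta|=1$. If $|1-\zeta|\,\|G\|\le1/2$, the resolvent identity gives
$$\phi(\zeta)-\Gamma=(\zeta-1)\,OG\,\big(I+(1-\zeta)MG\big)^{-1}GD.$$
Together with (27), these facts show that on the whole unit circle
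$$\|\phi(\zeta)-\Gamma\|\lesssim\min\{1,\ K|1-\zeta|\}.$$
Split $v=(v-A_Kv)+A_Kv$. Apply Parseval's identity to $\phi-\Gamma$ acting on the first part, and to $(\phi-\Gamma)/(1-\zeta)$ acting on $\nabla_1A_Kv$. We obtain
$$\|Oy'-\Gamma v\|_2\lesssim\|v-A_Kv\|_2+K\|\nabla_1A_Kv\|_2\le2\sqrt K\,\mathsf s(v).\tag{29}$$

By (28) and (29), $H^{1/2}z=\Gamma v+\chi\,OGf+e$ with $\|e\|_2\lesssim\sqrt K\,\theta$. Finally, (15) gives
$$\mathsf l(H^{1/2}z)\le\mathsf l(v)+b+2K^{-1/2}\|e\|_2\lesssim\theta.\qquad\square$$

**Theorem 3.** *For each $\mu\ge1$ there are positive constants $c(\mu)$ and $C(\mu)$, depending only on $\mu$, with the following property. Assume $(\mathcal B)$, (11) and*
$$\gamma\delta\le c(\mu)R.$$
*Then, for any numbers $\ell_k\ge1$ of inner steps, and in particular for any forcing terms $\eta_k\in(0,1)$, NHSS is well defined. Its iterates remain in $\bar U(x_0,C(\mu)\gamma\delta)\subset U(x_0,R)$ and converge to the unique zero of $F$ in $U(x_0,R)$.*

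**Proof.** First prescribe the numbers $\ell_k$. Let $\mathcal Tz$ be the solution of (13) with input $v[z]$. By Lemmas 6 and 7 there are $C_1,C_2>0$, depending only on $\mu$, such that
$$N(\mathcal Tz)\le C_1\big(b+C_2N(z)^2\big)\qquad\text{whenever }N(z)\le1/2.$$
Set
$$C(\mu)=2C_1,\qquad c(\mu)=\min\Big\{\frac1{4C_1},\ \frac1{4C_1^2C_2}\Big\}.$$
Then $\mathcal T$ maps $Z=\{z:\ z_j=0\text{ for }j\le0,\ N(z)\le2C_1b\}$ into itself.

Give the space of sequences the product topology. The norm $N$ is lower semicontinuous and dominates $\|\cdot\|_\infty$, so $Z$ is compact and convex. Each coordinate of $\mathcal Tz$ depends continuously on finitely many coordinates of $z$. By the Schauder–Tychonoff theorem, $\mathcal T$ has a fixed point $z\in Z$. This sequence satisfies (12). Since $B(\hat z_j)$ is invertible, it is the sequence of inner iterates of NHSS.

Lemma 5 bounds $[H^{1/4}z]_{\mathcal P,4}$ uniformly over all chains, so $z$ is a Cauchy sequence. Its limit has norm at most $1/2$. By (12),
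$$F(x_k)=-B(x_k)(z_{j_k+1}-z_{j_k})\to0.$$

Suppose now that the $\ell_k$ are selected by (3). Applying the result to $\ell_0,\dots,\ell_{k-1},1,1,\dots$ shows inductively that $x_k$ lies in the ball, and hence that $\ell_k$ is finite. We may then apply the result to the whole selected sequence. □

**Remark 3.** Theorem 3 places no bound on $\|S(x_0)\|$. The theorems of [3,4] also require the HSS iteration matrix at $x_0$ to have norm less than one, and impose a lower bound on $\liminf\ell_k$. Neither condition is needed here.

## 4. Special Cases and Examples

In Examples 1–3 we take $x_0=0$ and $R=\gamma=1$, and we have $\delta=b$.

**Example 1.** The constant in Theorem 1 is attained by MacGregor's extremal function. Let
$$f(u)=2\log(1+u)-u-b,\qquad F(u_1,\dots,u_n)=(f(u_1),u_2,\dots,u_n).$$
Since $f'(u)=(1-u)/(1+u)$, conditions $(\mathcal B)$ hold with $\beta=1$. The function $f$ is injective on the unit disc and has real coefficients, so any zero must be real. On $(-1,1)$ we have $f<2\ln2-1-b$. Thus $F$ has no zero in the ball when $b\ge2\ln2-1$.

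For smaller $b$, the Newton iterates are $(t_k,0,\dots,0)$, and the error bound of Theorem 1 with $\epsilon_k=0$ is an equality. The example also shows that the criterion of Theorem 3 is optimal up to a factor depending on $\mu$.

**Example 2.** For $\kappa\ge1$, let
$$F(u,w)=\Big(u-b+\tfrac{\sqrt\kappa}2w^2,\ \kappa w+\tfrac{\sqrt\kappa}2u^2\Big).$$
The diagonal entries of $H(u,w)$ are $1$ and $\kappa$. Its off-diagonal entries have modulus $\sqrt\kappa\,|w+\bar u|/2<\sqrt\kappa$. So $(\mathcal B)$ holds, and Theorem 1 applies for $b<2\ln2-1$ regardless of $\kappa$. Theorem 3 applies for $\alpha\ge\kappa$ and $b\le c(1)$.

On any neighborhood of $0$, the center-Lipschitz constants of $J$ and of $J(0)^{-1}J$ are at least $\sqrt\kappa$. The criteria of [3,4] imply $\gamma^2L_0\delta\le1/2$, so they fail when $\sqrt\kappa\,b>1/2$. In the Euclidean norm, the affine invariant Kantorovich quantity and Smale's invariant are also unbounded as $\kappa\to\infty$ with $b$ fixed.

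**Example 3.** Theorem 3 cannot be deduced from the test (3). For $\kappa\ge1$ and $0<b<1$, let
$$F(u,w)=(u-b,\ \kappa w+\sqrt\kappa\,u^2).$$
Here $\det H(u,w)=\kappa(1-|u|^2)$, and $(\mathcal B)$ holds with $\beta=\kappa$.

The exact Newton step takes every point $(0,w)$ to $(b,0)$, where $F=(0,\sqrt\kappa\,b^2)$. From there the step $d=(-b,\ b^2/\sqrt\kappa)$ has residual $(-b,0)$. It satisfies (3) with forcing term $\eta$ whenever
$$b\ge\frac1{\eta\sqrt\kappa}.$$
An inexact Newton sequence starting at $0$ can therefore alternate forever between $(b,0)$ and $(0,b^2/\sqrt\kappa)$. Hence the order $\kappa^{-1/2}$ in Theorem 2 is optimal. For the same system, NHSS with $\alpha\ge\kappa$ converges for all forcing terms as soon as $b\le c(1)$.

**Example 4.** Example 2 of [4] concerns $F(x)=x^3-a$ with $x_0=1$. The real part of $3x^2$ is positive on $U(1,1/\sqrt2)$, and $\gamma=1/3$. With forcing terms as in Remark 1, NHSS converges for every complex $a$ with
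$$|1-a|<\frac{3(2\ln2-1)}{\sqrt2}=0.819\ldots$$
For real $a\in[0,1)$ and the constant $L_0=3(3-a)$ used in [4], the inequality $\gamma^2L_0\delta\le1/2$ requires $1-a<0.582$.

**Example 5.** The convection–diffusion system of [3,4] is $F(u)=\bar Au+h^2e^u$. The matrix $\bar A$ is real, and its symmetric part is the five-point Laplacian. Since $\operatorname{Re}e^{u_i}>0$ for $|\operatorname{Im}u_i|<\pi/2$, condition $(\mathcal B_1)$ holds with $R=\pi/2$. This is true for every real $x_0$, every mesh and every convection coefficient. Remark 1 thus applies whenever $\gamma\delta\le0.606$.

The computations in [4] use $99^2$ unknowns, $h=0.01$ and $\alpha\in\{3,10\}$. If the entries of $x_0$ are at most $6$, we may take $\beta=9$. The real skew-symmetric matrix $S(x_0)$ has odd order and is therefore singular, which gives $1/\gamma\le\beta$. So these shifts satisfy (11) with $\mu=3$. We do not claim that the starting points used in [4] satisfy our bounds on $\gamma\delta$.

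**Remark 4.** Positive definiteness on a complex ball is essential. The real function $\delta\big(1+\frac12\tanh(2x/\delta)\big)$ has a positive derivative on all of $\mathbb R$, equal to $1$ at the origin, but it has no zero. Our criteria also do not contain the Lipschitz ones, which can be better when $F$ is nearly linear on the ball.

## 5. Conclusions

For holomorphic systems, the radius $R$ of a ball on which the Jacobian is positive definite can replace the Lipschitz constants in the semi-local analysis of NHSS.

(a) With inner residuals controlled by (10), the sharp criterion is $\gamma\delta<(2\ln2-1)R$, for every shift and in every dimension.

(b) With a fixed forcing term, general inexact Newton methods lose a factor of order $\sqrt{\beta\gamma}$. Under the shift condition (11), NHSS loses only a factor depending on $\mu$, even with one inner step per outer iteration.

We have not determined the best value of $c(\mu)$, nor how far (11) can be weakened.
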